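\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}{Proposition}[section]
\newtheorem{condition}{Condition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}[theorem]{Definition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bq}{\bm{q}}
\newcommand{\bM}{\bm{M}}
\newcommand{\one}{\bm{1}}
\newcommand{\tS}{\widetilde S}

\title{The Joint Law of Maximum Ranked Quotients over All Ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Necessary and sufficient estimation (NSE) compares two ordered samples through the largest quotient of equally ranked values, taken in both directions. Zhang, Hu, Lu and Liu (2025) found the limit law of one such maximum over a fixed number of the lowest ranks. This paper finds the joint limit law of both maxima over any number of the lowest ranks, up to the whole sample. Over the whole sample, the limiting distribution function is Jacobi's triple product. For $m$ samples compared around a cycle, it is Macdonald's product of type $A_{m-1}^{(1)}$. For exponential samples of size $n$, the uniform error of this approximation is asymptotic to $1/(e\log n)$, and the right segment, once rescaled, converges to the logarithm of an independent copy of the same limit. The proofs rest on an exact finite-sample formula for uniform samples. As consequences, the NSE criterion is calibrated by Kolmogorov's distribution, and the index sets for which NSE is consistent in a proportional hazards family are characterized.
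\end{abstract}

\noindent{\bf keywords:} indirect inference, Macdonald identities, order statistics, ranked quotients, reflection principle.

\section{Introduction}

Two samples from the same positive distribution should have order statistics whose quotients are close to one. \citet{ZHLL} turn this observation into an inference method, called necessary and sufficient estimation (NSE). The data are transformed to the unit exponential scale and compared, rank by rank, with a simulated sample. The maximum ranked quotient (MRQ) is computed in each of the two directions, and the larger of the two values is minimized over the parameter.

The theory behind the method divides the ranks into three segments. The MRQ tends to one on a middle segment and on a fixed number of top ranks. On a fixed number $\ell$ of bottom ranks it has a non-degenerate limit, and the main theorem of \citet{ZHLL} expresses this limit through Borel's triangle. Two problems remain. First, the segments are separated by two gaps, which those authors leave for future research, so the limit over the whole sample that appears in their simulations is not established. Second, the criterion depends on both directions at once, and its law cannot be obtained from the law of one direction.

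This paper solves both problems. If $q_n^{(1)}$ and $q_n^{(2)}$ are the two MRQs over all $n$ ranks of two independent unit exponential samples, then for $t_1,t_2>1$,
\begin{equation}\label{eq:triple}
\lim_{n\to\infty}\PP\big(q_n^{(1)}\le t_1,\ q_n^{(2)}\le t_2\big)
=\prod_{r\ge1}\big(1-t_1^{-r}t_2^{-r}\big)\big(1-t_1^{-r}t_2^{1-r}\big)\big(1-t_1^{1-r}t_2^{-r}\big).
\end{equation}
Our main result, Theorem \ref{thm:main}, proves the corresponding formula for any number of samples compared around a cycle. It also gives the joint law on the lowest $\ell$ ranks, uniformly in $1\le\ell\le n$, and the rate of convergence in \eqref{eq:triple} with its exact constant. The earlier theorem concerns one marginal in the case of two samples and fixed $\ell$. We further obtain a necessary and sufficient condition for an MRQ to degenerate, a non-degenerate limit for the right segment, and a version for non-exponential samples.

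Section \ref{sec:theory} states the distribution theory and relates it to earlier work. Section \ref{sec:inference} applies it to the NSE criterion and estimator, and Section \ref{sec:discussion} describes what remains open. All proofs are collected in the Appendix.

\section{Joint Theory of Ranked Quotients}\label{sec:theory}

\subsection{Motivations}

Fix $m\ge2$. We consider $m$ independent samples of size $n$ from one continuous distribution on $(0,\infty)$. The order statistics of sample $j$ are $X^j_{(1)}\le\dots\le X^j_{(n)}$. Sample labels are read modulo $m$. Inequalities between vectors, and powers and logarithms of vectors, are taken coordinatewise, and $\one=(1,\dots,1)$.

\begin{definition}
For a nonempty $\Lambda\subset\{1,\dots,n\}$, the MRQ vector $\bq_{n,\Lambda}$ has coordinates
\[
q^{(j)}_{n,\Lambda}=\max_{i\in\Lambda}\frac{X^j_{(i)}}{X^{j+1}_{(i)}},\qquad j=1,\dots,m .
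\]
We write $\bq_{n,\ell}$ when $\Lambda=\{1,\dots,\ell\}$, and $\bq_n$ when $\Lambda=\{1,\dots,n\}$.
\end{definition}

For $m=2$ the coordinates are the two MRQs used in NSE. The event $\{\bq_n\le t\}$ then says that the whole Q-Q plot lies between two given rays through the origin.

The difficulty comes from closing the cycle. If one of the $m$ constraints $q_n^{(j)}\le t_j$ is dropped, the remaining constants can be absorbed by rescaling the samples. The event then says that $m$ counting processes stay ordered. With all $m$ constraints, the product
\[
T=t_1t_2\cdots t_m
\]
is unchanged by every rescaling. The event now compares counts at a time $u$ with counts at the different time $Tu$. We therefore advance by rank instead of by time.

\subsection{Basic Properties}

The formulas below share one family of coefficients. Let
\[
\K=\Big\{k\in\Z^m:\ \sum_{j}k_j=0,\ \text{and } j\mapsto j+k_j \text{ permutes the residues modulo } m\Big\},
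\]
and let $\varepsilon(k)$ be the sign of that permutation. For $k\in\K$ and $t\in(0,\infty)^m$, define $d_j=d_j(k)$ and $c_k(t)$ by
\begin{equation}\label{eq:d}
d_j-d_{j-1}=k_j\quad(j\bmod m),\qquad \sum_{j=1}^m d_j=\frac12\sum_{j=1}^mk_j^2,\qquad
c_k(t)=\varepsilon(k)\prod_{j=1}^m t_j^{-d_j}.
\end{equation}
The equations for the $d_j$ have a unique solution because $\sum_jk_j=0$. For $m=2$, the set $\K$ consists of the pairs $(r,-r)$ with $r\in\Z$, and
\begin{equation}\label{eq:c2}
c_{(r,-r)}(t)=(-1)^r\,t_1^{-r(r+1)/2}\,t_2^{-r(r-1)/2}.
\end{equation}
For uniform samples, the joint law can be written down at every sample size.

\begin{prop}\label{prop:exact}
If the samples are uniform on $(0,1)$, then for all $n\ge1$ and $t\in[1,\infty)^m$,
\begin{equation}\label{eq:exact}
\PP(\bq_n\le t)=\sum_{k\in\K:\ \min_jk_j\ge-n}c_k(t)\prod_{j=1}^m\frac{n!}{(n+k_j)!}.
\end{equation}
\end{prop}

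\begin{remark}\label{rem:marginal}
Taking $m=2$ and $t_2\to\infty$ gives $\PP(q_n^{(1)}>s)=n/\{(n+1)s\}$ for $s\ge1$. At $s=1$ the probability does not depend on the parent distribution, and we recover the identity $\PP(q_n^{(1)}\le1)=1/(n+1)$ of \citet{ZHLL}.
\end{remark}

Several earlier results are close in form or in method. Remark \ref{rem:marginal} is a two-sample counterpart of the theorem of \citet{Daniels} on the ratio of the empirical to the true distribution function, a ratio studied further by \citet{Renyi}. \citet{BGP} treat quotients of order statistics of several samples at a single rank. For $m=2$, \eqref{eq:exact} resembles the formula of \citet{GK} for the two-sample Kolmogorov--Smirnov statistic, with shifts of rank replaced by dilations. The alternating sum comes from the reflection principle of \citet{KM} and \citet{GZ}; see \citet{Grabiner} for walks in affine alcoves. Cancelling the terms at each wall in turn is also the idea of the compensation approach, used for escape probabilities by \citet{HRT}.

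The limiting functions have also appeared in other models. The series $\sum_r c_{(r,-r)}(t)$ is the probability, found by \citet{Doob}, that Brownian motion stays between the lines $1+\frac u2\log t_1$ and $-1-\frac u2\log t_2$ for all $u\ge0$; see \citet[Theorem 3]{SY}. \citet{Defosseux} relates Brownian motion in such a wedge to an affine Lie algebra. \citet{LLP} compute the probability that a random Littelmann path stays in a Kac--Moody Weyl chamber. Those results concern Gaussian increments or paths built from a representation, and do not treat quotients of order statistics. The new step here is the volume formula of Lemma \ref{lem:volume}. To our knowledge, the joint laws for the closed cycle have not been obtained before, even for $m=2$.

\subsection{Limit Behavior of Ranked Quotients}

We begin with degeneracy. Theorems 2.2 and 2.3 of \citet{ZHLL} prove it for a fixed number of top ranks, and for intervals whose distance from both ends is of larger order than $\sqrt{n\log n}$. The exact condition is as follows.

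\begin{theorem}\label{thm:mid}
Suppose the samples are unit exponential, and let $\Lambda_n\subset\{1,\dots,n\}$ be arbitrary nonempty sets. For each $j$, $q^{(j)}_{n,\Lambda_n}\to1$ in probability if and only if $\min\Lambda_n\to\infty$.
\end{theorem}

To describe the non-degenerate limits, let $S^j_1<S^j_2<\cdots$, $j=1,\dots,m$, be the arrival times of independent unit-rate Poisson processes. Thus $S^j_i$ is a gamma variable with shape $i$. For $t\in(0,\infty)^m$ with $T>1$, put
\begin{equation}\label{eq:R}
\cR_\ell(t)=\sum_{k\in\K:\ \min_jk_j>-\ell}c_k(t)\,
\PP\Big(S^j_{\ell+k_j}\le t_j\,S^{j+1}_{\ell+k_{j+1}},\ j=1,\dots,m\Big),
\end{equation}
and put $\cR_\ell(t)=0$ if $T\le1$. The sum is finite, and each term involves only $m$ independent gamma variables. For $t\in(1,\infty)^m$, put
\begin{equation}\label{eq:Theta}
\Theta(t)=\prod_{r\ge1}\big(1-T^{-r}\big)^{m-1}\ \prod_{j=1}^m\ \prod_{\substack{r\ge1\\ m\nmid r}}\Big(1-\frac1{t_jt_{j+1}\cdots t_{j+r-1}}\Big),
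\end{equation}
and put $\Theta(t)=0$ if some $t_j\le1$.

\begin{theorem}[Main theorem]\label{thm:main}
Suppose the $m$ samples are unit exponential. As $n\to\infty$, the following hold, with suprema over $t\in(0,\infty)^m$.
\begin{enumerate}
\item[(i)] $\displaystyle\max_{1\le\ell\le n}\ \sup_t\big|\PP(\bq_{n,\ell}\le t)-\cR_\ell(t)\big|\to0$.
\item[(ii)] If $\ell_n\le n$ and $\ell_n\to\infty$, then $\displaystyle\sup_t\big|\PP(\bq_{n,\ell_n}\le t)-\Theta(t)\big|\to0$.
\item[(iii)] For the whole sample, $\displaystyle(\log n)\,\sup_t\big|\PP(\bq_n\le t)-\Theta(t)\big|\to\frac1e$.
\end{enumerate}
\end{theorem}

For $m=2$, \eqref{eq:Theta} is the product in \eqref{eq:triple}. If $I_p(a,b)$ denotes the beta$(a,b)$ distribution function at $p$, then \eqref{eq:R} becomes
\[
\cR_\ell(t_1,t_2)=\sum_{|r|<\ell}(-1)^r\,t_1^{-\frac{r(r+1)}2}t_2^{-\frac{r(r-1)}2}
\Big\{I_{\frac{t_1}{1+t_1}}(\ell+r,\ell-r)-I_{\frac1{1+t_2}}(\ell+r,\ell-r)\Big\}.
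\]
As $t_2\to\infty$, only $r=0$ and $r=1$ survive. For $\ell\ge2$, the law in Theorem 2.4 of \citet{ZHLL} is therefore
\[
I_p(\ell,\ell)-t_1^{-1}I_p(\ell+1,\ell-1),\qquad p=t_1/(1+t_1).
\]
For $\ell=2$ and $\ell=3$ this equals $2p^2-p^3$ and $5p^3-6p^4+2p^5$, in agreement with the rows of Borel's triangle.

Each marginal of $\Theta$ is the Pareto law $1-1/t_j$. More generally, letting $t_m\to\infty$ opens the cycle and leaves $\prod_{1\le i<j\le m}\{1-1/(t_i\cdots t_{j-1})\}$. This finite product is the classical probability that Poisson processes with ordered rates stay ordered; see \citet{OConnell}. The remaining factors in \eqref{eq:Theta} are the effect of closing the cycle.

The slow rate in (iii) is caused by the top ranks, whose fluctuations have order $1/\log n$.

\begin{theorem}\label{thm:right}
Suppose the samples are unit exponential, and let $\Lambda_n=\{K_n,\dots,n\}$. Then $(\log n)(\bq_{n,\Lambda_n}-\one)$ converges weakly in each of the following cases.
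\begin{enumerate}
\item[(i)] If $K_n=n-\ell+1$ with $\ell$ fixed, the limit has distribution function $\cR_\ell(e^{x_m},\dots,e^{x_1})$.
\item[(ii)] If $K_n/(\log n)^2\to\infty$ and $n-K_n\to\infty$, the limit has distribution function $\Theta(e^{x_1},\dots,e^{x_m})$.
\end{enumerate}
In both cases the convergence holds jointly with that of $\bq_n$, and the two limits are independent.
\end{theorem}

For other parent distributions, both ends can contribute without rescaling.

\begin{condition}\label{cond:rv}
The common quantile function $Q$ is positive and continuous on $(0,1)$. There are $a,b\in[0,\infty)$ such that, for every $\lambda>0$,
\[
Q(\lambda u)/Q(u)\to\lambda^a,\qquad Q(1-\lambda u)/Q(1-u)\to\lambda^{-b},\qquad\text{as }u\downarrow0 .
\]
\end{condition}

The exponential distribution has $(a,b)=(1,0)$ and the unit Fr\'echet distribution has $(a,b)=(0,1)$. The gamma, Weibull, Pareto, lognormal and log-logistic families also satisfy the condition.

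\begin{theorem}\label{thm:general}
Under Condition \ref{cond:rv}, $\PP(\bq_n\le t)\to\Theta(t^{1/a})\,\Theta(t^{1/b})$ for all $t\in(1,\infty)^m$. The first factor is read as $1$ if $a=0$, and the second as $1$ if $b=0$.
\end{theorem}

\section{The inference}\label{sec:inference}

Let $Y_1,\dots,Y_n$ be a sample from a continuous distribution function $F(\cdot,\theta^*)$, and let $X_1,\dots,X_n$ be an independent simulated unit exponential sample. Put $Y_{(i)}(\theta)=-\log\{1-F(Y_{(i)},\theta)\}$. The NSE criterion is the largest of the two MRQs between these sequences and their reciprocals. The product of the two MRQs is at least one, so the reciprocals can be dropped, and the criterion is
\[
g_{n,\Lambda}(\theta)=\max_{i\in\Lambda}\max\Big\{\frac{X_{(i)}}{Y_{(i)}(\theta)},\frac{Y_{(i)}(\theta)}{X_{(i)}}\Big\}.
\]
We omit $\Lambda$ when all ranks are used. We also consider the logarithm of the same criterion on the uniform scale,
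\[
\Delta_n(\theta)=\max_{1\le i\le n}\Big|\log\frac{F(Y_{(i)},\theta)}{1-e^{-X_{(i)}}}\Big|.
\]

\begin{prop}\label{prop:null}
For $s>1$, $\PP(g_n(\theta^*)\le s)\to\sum_{r\in\Z}(-1)^rs^{-r^2}$. Equivalently, $\{\frac12\log g_n(\theta^*)\}^{1/2}$ converges to Kolmogorov's distribution. Moreover, for every $n$,
\begin{equation}\label{eq:sum}
\Delta_n(\theta^*)\overset{d}{=}\sum_{r=1}^n\frac{E_r}{r^2},
\end{equation}
where the $E_r$ are independent unit exponential variables.
\end{prop}

If $z_{n,\alpha}$ is the upper $\alpha$ quantile of \eqref{eq:sum}, then $\{\theta:\Delta_n(\theta)\le z_{n,\alpha}\}$ covers $\theta^*$ with probability exactly $1-\alpha$. Remark \ref{rem:marginal} gives $z_{n,\alpha}\le\log(2/\alpha)$. Since minus the logarithm of a uniform variable is exponential, \eqref{eq:sum} is also the exact law of $\max_i|X^1_{(i)}-X^2_{(i)}|$ for two unit exponential samples. The connection between the infinite sum and Kolmogorov's distribution is classical \citep{BPY}.

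The joint law also determines the behavior of the estimator in a basic model.

\begin{theorem}\label{thm:scale}
Suppose $F(y,\theta)=1-e^{-\theta H(y)}$, $\theta>0$, where $H$ is a known continuous cumulative hazard function. Let $\widehat\theta$ minimize $g_{n,\Lambda_n}$.
\begin{enumerate}
\item[(i)] $\widehat\theta$ is consistent if and only if $\min\Lambda_n\to\infty$.
\item[(ii)] If all ranks are used, then $\log(\widehat\theta/\theta^*)$ converges weakly to the law with density
\[
\frac12\Big\{1-\prod_{r\ge1}\big(1-e^{-2r|x|}\big)^3\Big\},\qquad x\in\mathbb R,
\]
and $\PP(g_n(\widehat\theta)\le s)\to\prod_{r\ge1}(1-s^{-2r})^3$ for $s>1$.
\end{enumerate}
\end{theorem}

Proposition 3.2 of \citet{ZHLL} asserts consistency on the basis of their results for the middle segment. Theorem \ref{thm:scale} shows that the assertion does not extend to all ranks. In this family it is enough to discard an arbitrarily slowly growing number of the lowest ranks.

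\section{Discussion}\label{sec:discussion}

One law governs both ends of the sequence of ranked quotients. For exponential samples it appears at scale one on the left and at scale $1/\log n$ on the right. The left end determines the limit over the whole sample, and the right end determines the rate of convergence.

Two questions are not settled here. The exact formula \eqref{eq:exact} is for uniform samples, and our results on quotients of exponential samples are asymptotic. Also, for $m\ge3$ we treat comparisons around a cycle. The joint law of the MRQs over all ordered pairs of samples involves a cone with more walls, to which the cancellation used below does not apply.

\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{prop:exact}}

For $k\in\K$, let $\sigma_jk$ be obtained by replacing $(k_j,k_{j+1})$ with $(k_{j+1}+1,k_j-1)$. This exchanges the residues of $j+k_j$ and $j+1+k_{j+1}$. Hence $\sigma_j$ is an involution of $\K$ that reverses $\varepsilon$.

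Put $\delta=k_{j+1}-k_j+1$. The map $\sigma_j$ adds $\delta$ to $k_j$, subtracts $\delta$ from $k_{j+1}$, and adds $\delta$ to $\frac12\sum_ik_i^2$. By uniqueness in \eqref{eq:d},
\begin{equation}\label{eq:drec}
d_j(\sigma_jk)=d_j(k)+k_{j+1}-k_j+1,\qquad d_i(\sigma_jk)=d_i(k)\quad(i\ne j).
\end{equation}
Consequently,
\begin{equation}\label{eq:cancel}
c_{\sigma_jk}(t)\,t_j^{(\sigma_jk)_j}=-c_k(t)\,t_j^{k_j}.
\end{equation}

Fix $t\in(0,\infty)^m$ with $T>1$, and define the cone
\[
C=\{x\in(0,\infty)^m:\ x_j\le t_jx_{j+1}\text{ for all }j\}.
\]
For an integer $p$, write $u^{[p]}=u^p/p!$ if $p\ge0$ and $u^{[p]}=0$ if $p<0$. The derivative of $u^{[p]}$ is $u^{[p-1]}$ for every $p$. Set
\[
V_\ell(x)=\sum_{k\in\K}c_k(t)\prod_{j=1}^mx_j^{[\ell+k_j]},\qquad \ell\ge0 .
\]
Since $\sum_jk_j=0$, only finitely many terms are nonzero. Thus $V_\ell$ is a homogeneous polynomial of degree $m\ell$, and $V_0=1$.

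\begin{lemma}[Volume formula]\label{lem:volume}
For $x\in C$ and $\ell\ge1$,
\begin{equation}\label{eq:vol}
V_\ell(x)=\int_{\{y\in C:\ y\le x\}}V_{\ell-1}(y)\,dy .
\end{equation}
Hence $V_\ell(x)$ is the volume of $\{(y^1,\dots,y^\ell)\in C^\ell:\ y^1\le\dots\le y^\ell\le x\}$.
\end{lemma}

\begin{proof}
For $J\subset\{1,\dots,m\}$ write $\partial_J=\prod_{j\in J}\partial/\partial x_j$.

(i) \emph{If $j\in J$ and $j+1\notin J$, then $\partial_JV_\ell=0$ on the hyperplane $x_j=t_jx_{j+1}$.} On this hyperplane, the term of $\partial_JV_\ell$ indexed by $k$ is
\[
c_k(t)\,t_j^{\ell+k_j-1}\,x_{j+1}^{[\ell+k_j-1]}\,x_{j+1}^{[\ell+k_{j+1}]}
\]
times a factor that does not involve $k_j$ or $k_{j+1}$. The involution $\sigma_j$ exchanges the two bracketed exponents. By \eqref{eq:cancel}, the terms indexed by $k$ and $\sigma_jk$ cancel.

(ii) For nonempty $J$ and $x\in C$, let
\[
\mathcal I_J(x)=\int 1\{y\in C,\ y\le x\}\,V_{\ell-1}(y)\prod_{i\notin J}dy_i,
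\qquad\text{where }y_i=x_i\text{ for }i\in J .
\]
\emph{We claim that $\mathcal I_J=\partial_JV_\ell$ on $C$.} We use downward induction on $|J|$. For $|J|=m$, both sides equal $V_{\ell-1}(x)$.

If $0<|J|<m$, there is a $j\in J$ with $j+1\notin J$. Let $x^u$ be $x$ with coordinate $j+1$ replaced by $u$. For $x_j/t_j\le u\le x_{j+1}$, both constraints involving that coordinate hold, so $x^u\in C$. Every $y$ contributing to $\mathcal I_J(x)$ has $y_{j+1}$ in this same interval, because $y_j=x_j$. Fubini's theorem and the induction hypothesis give
\[
\mathcal I_J(x)=\int_{x_j/t_j}^{x_{j+1}}\mathcal I_{J\cup\{j+1\}}(x^u)\,du
=\partial_JV_\ell(x)-\partial_JV_\ell\big(x^{x_j/t_j}\big).
\]
The last term vanishes by (i), which proves the claim.

(iii) Split the domain in \eqref{eq:vol} according to the index $j$ that maximizes $y_j/x_j$. Ties have measure zero. On the $j$th piece put $y_j=vx_j$ with $0<v\le1$; the other coordinates are then constrained by $y\in C$ and $y\le vx$. Since $vx\in C$, step (ii) shows that the integral equals
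\[
\sum_{j=1}^m\int_0^1x_j\,\mathcal I_{\{j\}}(vx)\,dv=\int_0^1\frac{d}{dv}V_\ell(vx)\,dv=V_\ell(x),
\]
because $V_\ell(0)=0$. Iterating \eqref{eq:vol} gives the last assertion.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:exact}]
The vectors $y^i=(X^1_{(i)},\dots,X^m_{(i)})$ have constant joint density $(n!)^m$ on $\{0<y^1\le\dots\le y^n\le\one\}$. The event $\{\bq_n\le t\}$ says that all of them lie in $C$. If $t\ge\one$ and $T>1$, then $\one\in C$, so the probability is $(n!)^mV_n(\one)$. This is \eqref{eq:exact}. The case $t=\one$ follows by continuity from above.
\end{proof}

\subsection{The limit laws}

Put $A^j_i=\log(S^j_i/S^{j+1}_i)$. By the strong law, $A^j_i\to0$ almost surely as $i\to\infty$. Define the vectors $\bM_\ell$ and $\bM$ by
\[
\log M^{(j)}_\ell=\max_{i\le\ell}A^j_i,\qquad \log M^{(j)}=\sup_{i\ge1}A^j_i .
\]

\begin{lemma}[Product formula]\label{lem:mac}
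For $t\in(1,\infty)^m$, the series $\sum_{k\in\K}c_k(t)$ converges absolutely, and its sum is $\Theta(t)$.
\end{lemma}

\begin{proof}
This is the identity of \citet{Macdonald} for $A^{(1)}_{m-1}$, and we only translate the notation. Let $\alpha_1,\dots,\alpha_m$ be the simple roots, $s_j$ the simple reflections and $\mathcal W$ the Weyl group, and let $\rho$ satisfy $\langle\rho,\alpha_j^\vee\rangle=1$ for all $j$. In the form given by \citet[\S10.4]{Kac}, the identity is the equality
\begin{equation}\label{eq:kac}
\sum_{w\in\mathcal W}\det(w)\,e^{w^{-1}\rho-\rho}=\prod_{\alpha>0}(1-e^{-\alpha})^{\operatorname{mult}\alpha}
\end{equation}
of power series in the $e^{-\alpha_j}$. Each $\rho-w^{-1}\rho$ is a nonnegative integer combination of simple roots. The positive roots are $\alpha_j+\dots+\alpha_{j+r-1}$ for $1\le j\le m$, $r\ge1$, $m\nmid r$, with multiplicity one, and $r(\alpha_1+\dots+\alpha_m)$ for $r\ge1$, with multiplicity $m-1$. At $e^{-\alpha_j}=1/t_j$, the right side of \eqref{eq:kac} is the absolutely convergent product \eqref{eq:Theta}.

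The group $\mathcal W$ can be identified with the bijections $w:\Z\to\Z$ such that $w(i+m)=w(i)+m$ and $\sum_{i=1}^m(w(i)-i)=0$, where $s_j$ exchanges $j$ and $j+1$ periodically \citep[\S8.3]{BB}. Thus $k(w)=(w(i)-i)_{i=1}^m$ is a bijection from $\mathcal W$ onto $\K$. It satisfies $k(ws_j)=\sigma_jk(w)$, and hence $\det(w)=\varepsilon(k(w))$.

We claim that $\rho-w^{-1}\rho=\sum_id_i(k(w))\alpha_i$. This holds for the identity element. If it holds for $w$, then replacing $w$ by $ws_j$ adds to the left side $\alpha_j$ times
\[
\langle w^{-1}\rho,\alpha_j^\vee\rangle=1-(2d_j-d_{j-1}-d_{j+1})=1-k_j+k_{j+1}.
\]
This agrees with \eqref{eq:drec}, and the claim follows by induction.

The left side of \eqref{eq:kac} is therefore $\sum_kc_k(t)$. Since all $d_j\ge0$, we have $|c_k(t)|\le(\min_jt_j)^{-\sum_jk_j^2/2}$, which is summable.
\end{proof}

\begin{lemma}[Laws of $\bM_\ell$ and $\bM$]\label{lem:M}
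The distribution function of $\bM_\ell$ is $\cR_\ell$, and that of $\bM$ is $\Theta$. Each $\log M^{(j)}$ is unit exponential.
\end{lemma}

\begin{proof}
The vectors $y^i=(S^1_i,\dots,S^m_i)$, $i\le\ell$, have joint density $\exp(-\sum_jy^\ell_j)$ on $\{0<y^1\le\dots\le y^\ell\}$. If $T\le1$, the set $C$ is null, so $\PP(\bM_\ell\le t)=0$. If $T>1$, Lemma \ref{lem:volume} gives
\[
\PP(\bM_\ell\le t)=\int_Ce^{-\sum_jx_j}\,V_{\ell-1}(x)\,dx .
\]
For $k_j>-\ell$, the function $e^{-u}u^{[\ell+k_j-1]}$ is the density of $S^j_{\ell+k_j}$. Expanding $V_{\ell-1}$ gives \eqref{eq:R}.

Next, realize uniform order statistics as $S^j_i/S^j_{n+1}$. Their MRQ vector has coordinates $M^{(j)}_nS^{j+1}_{n+1}/S^j_{n+1}$, so it converges almost surely to $\bM$. For $p\ge-n$ we have $(n+p)!\ge n!\,(n+1)^p$. Since $\sum_jk_j=0$, the factor $\prod_jn!/(n+k_j)!$ in \eqref{eq:exact} is at most one, and it tends to one for fixed $k$. By dominated convergence and Lemma \ref{lem:mac}, \eqref{eq:exact} tends to $\Theta(t)$ on $(1,\infty)^m$. As $\Theta$ is continuous there, $\PP(\bM\le t)=\Theta(t)$ on this set.

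Letting the other coordinates tend to infinity gives $\PP(M^{(j)}\le s)=1-1/s$ for $s>1$. In particular $M^{(j)}>1$ almost surely, which settles the remaining values of $t$.
\end{proof}

Let $(\tS^j_r)$ be an independent copy of the array $(S^j_i)$, and put $B^j_r=\log(\tS^{j+1}_r/\tS^j_r)$. Define $\widetilde\bM_\ell$ and $\widetilde\bM$ as above, with $B$ in place of $A$. Reversing the sample labels shows that $\widetilde\bM_\ell$ has distribution function $\cR_\ell(t_m,\dots,t_1)$. The product \eqref{eq:Theta} is invariant under this reversal, so $\widetilde\bM$ has distribution function $\Theta$.

\subsection{Proofs of Theorems \ref{thm:mid} and \ref{thm:general}}

All remaining proofs use one coupling. For $n\ge2$ let $N=\lfloor n/2\rfloor$, $N'=n-N$ and $\Sigma_j=S^j_{N+1}+\tS^j_{N'}$. Set
\[
U^j_{(i)}=\frac{S^j_i}{\Sigma_j}\quad(1\le i\le N),\qquad
U^j_{(n+1-r)}=1-\frac{\tS^j_r}{\Sigma_j}\quad(1\le r\le N').
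\]
For each $j$, the $n+1$ spacings are independent unit exponentials divided by their sum. These are therefore the order statistics of $m$ independent uniform samples. We take $X^j_{(i)}=Q(U^j_{(i)})$ and write $\xi^j_i=\log(X^j_{(i)}/X^{j+1}_{(i)})$.

\begin{lemma}[Uniform approximation]\label{lem:couple}
Under Condition \ref{cond:rv}, almost surely, for every $j$,
\[
\max_{1\le i\le n}\big|\xi^j_i-aA^j_i-bB^j_{n+1-i}\big|\to0 .
\]
\end{lemma}

\begin{proof}
The function $h(z)=\log Q(e^z/(1+e^z))$ is continuous and nondecreasing. By monotonicity, the limits in Condition \ref{cond:rv} are locally uniform in $\lambda$. Hence $h(z+s)-h(z)$ tends to $as$ as $z\to-\infty$ and to $bs$ as $z\to+\infty$, locally uniformly in $s$. In particular, $h$ is uniformly continuous on $\mathbb R$.

Put $Z^j_i=\log\{U^j_{(i)}/(1-U^j_{(i)})\}$, so that $\xi^j_i=h(Z^j_i)-h(Z^{j+1}_i)$. Almost surely, $\max_{i\le n}|S^j_i-i|=o(n)$, and the same holds for $\tS$. For $i\le N$ we have $Z^j_i=\log S^j_i-\log(\Sigma_j-S^j_i)$. Uniformly in such $i$, $(\Sigma_j-S^j_i)/(n+1-i)\to1$ and $B^j_{n+1-i}\to0$. The symmetric statements hold for $i>N$. Therefore, uniformly in $1\le i\le n$,
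\begin{equation}\label{eq:Z}
Z^j_i-Z^{j+1}_i=A^j_i+B^j_{n+1-i}+o(1).
\end{equation}
For fixed $i$, $Z^j_i\to-\infty$, and so $\xi^j_i\to aA^j_i$. Likewise $\xi^j_{n+1-r}\to bB^j_r$ for fixed $r$. This handles the lowest $K$ and highest $K$ ranks, for any fixed $K$.

On the remaining ranks, $A^j_i$ and $B^j_{n+1-i}$ are uniformly small when $K$ is large. By \eqref{eq:Z} and the uniform continuity of $h$, so is $\xi^j_i$ for large $n$. Letting $n\to\infty$ and then $K\to\infty$ proves the lemma.
\end{proof}

For unit exponential samples, the lemma reads
\begin{equation}\label{eq:expcouple}
\max_{1\le i\le n}|\xi^j_i-A^j_i|\to0\quad\text{almost surely.}
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:mid}]
If $\min\Lambda_n\to\infty$, use \eqref{eq:expcouple} and $A^j_i\to0$. Otherwise $\min\Lambda_n$ equals some fixed $i$ along a subsequence. Along it, $\log q^{(j)}_{n,\Lambda_n}\ge\xi^j_i\to A^j_i$, and $\PP(A^j_i>1)>0$.
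\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Both sequences $A^j$ and $B^j$ tend to zero. Treating $i\le N$ and $i>N$ separately in Lemma \ref{lem:couple}, we get $\log q^{(j)}_n\to\max\{a\log M^{(j)},b\log\widetilde M^{(j)}\}$ almost surely. The vectors $\bM$ and $\widetilde\bM$ are independent, and each has the continuous distribution function $\Theta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:right}}

Here $Q(u)=-\log(1-u)$, $n$ is large, and the constants in $O(\cdot)$ are deterministic and depend only on $m$. Let $\Omega_n$ be the event that $|S^j_i-i|\le n^{2/3}$ for all $i\le n$ and all $j$. Let $\widetilde\Omega_n$ be the same event for $\tS$. By Kolmogorov's inequality, each has probability $1-O(n^{-1/3})$.

For $r\le N'$ put $L_r=\log(n/r)$. Then $L_r\ge1/3$, so $(\log n)/L_r=1+(\log r)/L_r\le1+3\log r$. On $\widetilde\Omega_n$,
\begin{equation}\label{eq:lower}
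\log(n/\tS^j_r)\ge L_r/4,\qquad r\le N'.
\end{equation}
Indeed, the left side is at least $0.3\log n-\log2$ if $r\le n^{0.7}$, and at least $L_r-n^{-1/30}$ otherwise. Define
\[
W^j_{n,r}=\log\frac{\log(n/\tS^j_r)}{\log(n/\tS^{j+1}_r)}\quad\text{on }\widetilde\Omega_n,\qquad W^j_{n,r}=0\quad\text{otherwise.}
\]
These variables depend only on $\tS$.

\begin{lemma}[The two halves]\label{lem:halves}
\begin{enumerate}
\item[(a)] On $\Omega_n\cap\widetilde\Omega_n$, uniformly in $i\le N$ and $r\le N'$,
\[
\xi^j_i=A^j_i+O(n^{-1/3}),\qquad \xi^j_{n+1-r}=W^j_{n,r}+O(n^{-1/3}).
\]
\item[(b)] There is a random variable $D$ with $\EE D^4<\infty$ such that $(\log n)|W^j_{n,r}|\le D$ for all $j$, $r$ and large $n$. Also $\max_{r\le N'}|(\log n)W^j_{n,r}-B^j_r|\to0$ in probability.
\item[(c)] For $K\ge1$ and $0<y\le1/2$, $\ \PP(\sup_{i\ge K}|A^j_i|>4y)\le2/(Ky^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
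(a) On the event, $\Sigma_j/n=1+O(n^{-1/3})$ and $U^j_{(i)}=i/n+O(n^{-1/3})$. The function $\log\{Q(u)/u\}$ is Lipschitz on $(0,3/4]$, which gives the first estimate. For the second,
\[
X^j_{(n+1-r)}=\log(\Sigma_j/\tS^j_r)=\log(n/\tS^j_r)+O(n^{-1/3}),
\]
and the main term is at least $1/12$ by \eqref{eq:lower}.

(b) The numerator and denominator in $W^j_{n,r}$ differ by $B^j_r$. By \eqref{eq:lower} and the inequality $|\log(u/v)|\le|u-v|/\min(u,v)$,
\begin{equation}\label{eq:dom}
(\log n)|W^j_{n,r}|\le4(1+3\log r)|B^j_r| .
\end{equation}
The variable $B^j_r$ is centered. Its second and fourth cumulants are $2\psi'(r)=O(r^{-1})$ and $2\psi'''(r)=O(r^{-3})$, where $\psi$ is the digamma function. Hence $\EE(B^j_r)^4=O(r^{-2})$, and the fourth moments of the right side of \eqref{eq:dom} are summable in $r$. That side therefore tends to zero almost surely as $r\to\infty$, and its supremum $D$ over $j$ and $r$ has a finite fourth moment.

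For fixed $r$, we have on $\widetilde\Omega_n$ that $W^j_{n,r}=\log\{1+B^j_r/\log(n/\tS^{j+1}_r)\}$. So $(\log n)W^j_{n,r}\to B^j_r$ in probability. The bound \eqref{eq:dom} makes this convergence uniform in $r$.

(c) The sequence $S^j_i/i$ is a reverse martingale. Doob's inequality gives $\PP(\sup_{i\ge K}|S^j_i/i-1|>y)\le1/(Ky^2)$. Apply this to samples $j$ and $j+1$, and use $|\log(1+u)|\le2|u|$ for $|u|\le1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:right}]
By parts (a) and (b), $\max_{r\le N'}|(\log n)\xi^j_{n+1-r}-B^j_r|\to0$ in probability. In case (i), this gives $(\log n)\log\bq_{n,\Lambda_n}\to\log\widetilde\bM_\ell$ in probability.

In case (ii), the maximum of $(\log n)\xi^j_i$ over the ranks $i>N$ in $\Lambda_n$ tends in probability to $\log\widetilde M^{(j)}>0$. On the ranks $K_n\le i\le N$, if there are any, parts (a) and (c) give
\[
(\log n)\max_i|\xi^j_i|=O_P\big((K_n^{-1/2}+n^{-1/3})\log n\big)=o_P(1).
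\]
Hence $(\log n)\log\bq_{n,\Lambda_n}\to\log\widetilde\bM$ in probability.

In both cases $(\log n)(\bq_{n,\Lambda_n}-\one)$ has the same limit. Finally, $\bq_n\to\bM$ by \eqref{eq:expcouple}, and $\bM$ is independent of $\tS$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\emph{Parts (i) and (ii).} If $\ell_n=\ell$ is constant, \eqref{eq:expcouple} gives $\bq_{n,\ell_n}\to\bM_\ell$. If $\ell_n\to\infty$, both $\bq_{n,\ell_n}$ and $\bM_{\ell_n}$ tend to $\bM$. The limits have continuous marginals, so the distribution functions converge uniformly by P\'olya's theorem. Together with Lemma \ref{lem:M}, this proves (ii). It also shows that
\[
\sup_t|\PP(\bq_{n,\ell_n}\le t)-\cR_{\ell_n}(t)|\to0
\]
along subsequences of either kind. Every subsequence of an arbitrary sequence $\ell_n\le n$ has a further subsequence of one of these kinds, and (i) follows.

\emph{Part (iii).} Let $\Phi(x)=\Theta(e^x)$ be the distribution function of $\log\bM$. Its marginals are unit exponential, so
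\begin{equation}\label{eq:lip}
0\le\Phi(x+\eta\one)-\Phi(x)\le m\eta,\qquad\eta>0 .
\end{equation}
Let $\bm W_n$ have coordinates $W^j_n=\max_{r\le N'}W^j_{n,r}$. Apply Lemma \ref{lem:halves}(a), and Lemma \ref{lem:halves}(c) with $K=N$ and $y=n^{-1/3}$. For a sufficiently large constant $\kappa$ and $\eta=\kappa n^{-1/3}$, we obtain, with probability at least $1-\eta$,
\[
\big|\log q^{(j)}_n-\max\{\log M^{(j)},W^j_n\}\big|\le\eta\qquad\text{for all }j .
\]
The vectors $\bM$ and $\bm W_n$ are independent. With \eqref{eq:lip}, this gives, uniformly in $x$,
\[
\Phi(x)\PP(\bm W_n\not\le x+\eta\one)-O(\eta)\le\Phi(x)-\PP(\log\bq_n\le x)\le\Phi(x)\PP(\bm W_n\not\le x-\eta\one)+O(\eta).
\]
Shifting $x$ and using \eqref{eq:lip} again,
\[
\sup_t|\PP(\bq_n\le t)-\Theta(t)|=\gamma_n+O(n^{-1/3}),\qquad
\gamma_n=\sup_{x\in(0,\infty)^m}\Phi(x)\,\PP(\bm W_n\not\le x).
\]
It remains to show that $\gamma_n\log n\to1/e$.

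By Lemma \ref{lem:halves}(b), $(\log n)W^j_n$ converges in probability to the unit exponential variable $\log\widetilde M^{(j)}$. Take $x_1=1/\log n$ and let the other coordinates tend to infinity. This gives
\[
\gamma_n\ge\big(1-e^{-1/\log n}\big)\,\PP\big((\log n)W^1_n>1\big)=\frac{e^{-1}+o(1)}{\log n}.
\]

For the upper bound, all factors in \eqref{eq:Theta} lie in $(0,1)$, so $\Phi(x)\le\prod_i(1-e^{-x_i})$. Let $x_j$ be the smallest coordinate of $x$. Then $\Phi(x)\le x_j$, and $\Phi(x)\le x_ix_j\le x_i^2$ for $i\ne j$. The union bound and Markov's inequality give
\begin{align*}
\Phi(x)\,\PP(\bm W_n\not\le x)
&\le x_j\,\PP(W^j_n>x_j)+\sum_{i\ne j}x_i^2\,\PP(W^i_n>x_i)\\
&\le\frac1{\log n}\sup_{z>0}z\,\PP\big((\log n)W^j_n>z\big)+\frac{(m-1)\EE D^2}{(\log n)^2}.
\end{align*}
The function $z\,\PP((\log n)W^j_n>z)$ tends to $ze^{-z}$ uniformly on bounded sets, and it is at most $\EE D^2/z$. Its supremum therefore tends to $\sup_zze^{-z}=1/e$. This proves (iii). \qed

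\subsection{Proof of Proposition \ref{prop:null}}

The $Y_{(i)}(\theta^*)$ are unit exponential order statistics. By Theorem \ref{thm:main}(ii), Lemma \ref{lem:mac} and \eqref{eq:c2},
\[
\PP(g_n(\theta^*)\le s)\to\Theta(s,s)=\sum_{r\in\Z}(-1)^rs^{-r^2}.
\]
At $s=e^{2x^2}$ this is Kolmogorov's distribution function. Proposition \ref{prop:exact} with $t_1=t_2=e^x$ gives
\[
\PP(\Delta_n(\theta^*)>x)=\sum_{r=1}^n\frac{2(-1)^{r-1}(n!)^2}{(n-r)!\,(n+r)!}\,e^{-r^2x},\qquad x>0 .
\]
By partial fractions, the survival function of $\sum_{r\le n}E_r/r^2$ is
\[
\sum_{r=1}^ne^{-r^2x}\prod_{i\le n,\ i\ne r}\frac{i^2}{i^2-r^2}.
\]
The two expressions agree, since $\prod_{i\ne r}i^2=(n!)^2/r^2$ and $\prod_{i\ne r}(i^2-r^2)=(-1)^{r-1}(n-r)!\,(n+r)!/(2r^2)$. \qed

\subsection{Proof of Theorem \ref{thm:scale}}

Take $m=2$, $X^1_{(i)}=X_{(i)}$ and $X^2_{(i)}=\theta^*H(Y_{(i)})$, and write $q^{(j)}=q^{(j)}_{n,\Lambda_n}$. The criterion is $\max\{q^{(1)}\theta^*/\theta,\ q^{(2)}\theta/\theta^*\}$. Its minimizer is unique, and
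\begin{equation}\label{eq:min}
\widehat\theta/\theta^*=\big(q^{(1)}/q^{(2)}\big)^{1/2},\qquad g_{n,\Lambda_n}(\widehat\theta)=\big(q^{(1)}q^{(2)}\big)^{1/2}.
\end{equation}

\emph{Part (i).} Sufficiency follows from Theorem \ref{thm:mid}. Suppose instead that $\min\Lambda_n=i$ along a subsequence. By \eqref{eq:expcouple}, along that subsequence,
\[
\liminf\,(\widehat\theta/\theta^*)^2\ge\frac{S^1_i/S^2_i}{M^{(2)}}.
\]
Since $\PP(M^{(2)}\le4)=3/4$, there is a $v>0$ with $\PP(M^{(2)}\le4,\ 16S^2_i<v)>0$. Given $S^1_1>v$, the sequence $S^1$ has the law of the unconditioned sequence shifted by $v$. This shift does not increase $M^{(2)}$. Hence $\{M^{(2)}\le4,\ S^1_i>16S^2_i\}$ has positive probability. On that event $\liminf\widehat\theta/\theta^*\ge2$, so $\widehat\theta$ is not consistent.

\emph{Part (ii).} By \eqref{eq:min}, the pair $(2\log(\widehat\theta/\theta^*),\,2\log g_n(\widehat\theta))$ converges weakly to the difference and the sum of the coordinates of $\log\bM$. Differentiating the series of Lemma \ref{lem:mac} shows that $\log\bM$ has density
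\[
f(x,y)=\sum_{k\in\Z,\ |k|\ge2}(-1)^k\,\frac{k^2(k^2-1)}4\,e^{-xk(k+1)/2-yk(k-1)/2},\qquad x,y>0 .
\]
We use Jacobi's identity
\[
\mathcal J(u):=\prod_{r\ge1}(1-e^{-ru})^3=\sum_{r\ge0}(-1)^r(2r+1)e^{-ur(r+1)/2},\qquad u>0 .
\]
Both integrations below may be done termwise, by absolute convergence.

The difference has a symmetric law. Its density at $u>0$ is
\[
\int_0^\infty f(y+u,y)\,dy=\sum_{k\ne0}(-1)^k\,\frac{k^2-1}4\,e^{-uk(k+1)/2}=\frac{1-\mathcal J(u)}4,
\]
where the last step pairs $k=r$ with $k=-r-1$ for $r\ge1$. Halving the variable gives the stated density.

The density of the sum at $u>0$ is
\begin{align*}
\int_0^uf(x,u-x)\,dx
&=\sum_{k\in\Z}(-1)^k\,\frac{k(k^2-1)}4\Big(e^{-uk(k-1)/2}-e^{-uk(k+1)/2}\Big)\\
&=-\sum_{k\in\Z}(-1)^k(k-1)\,\frac{k(k+1)}2\,e^{-uk(k+1)/2}=\mathcal J'(u).
\end{align*}
The second equality replaces $k$ by $-k$ in the first exponential, and the third uses the same pairing as before. Since $\mathcal J(u)\to1$ as $u\to\infty$, the sum has distribution function $\mathcal J$. Taking $u=2\log s$ completes the proof. \qed

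\end{document}
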